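# Optimal Rates for Many Treatment Effects in Panel Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of cluster-level treatment effects in a low-rank panel with a general treatment pattern. The guarantee of Levi, Paulson, Perakis and Zhang covers $O(\log n)$ clusters and requires strong factors and a dual-certificate condition. We give a semidefinite estimator that needs none of these three restrictions. Its error is the error of an oracle regression plus a remainder, which we bound deterministically and jointly over all clusters. In their setting, the factor $\kappa r^2\log^{13.5}n$ in the remainder becomes $\sqrt r\log^{1.5}n$, where $r$ is the rank and $\kappa$ is the condition number. A matching lower bound shows that, for a fixed identification margin, the remainder has the optimal order for every profile of factor strengths. We also prove asymptotic normality with a growing number of clusters, and show that the de-biased nuclear norm estimator can fail under our assumptions.

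## 1 Introduction

Consider a panel that records an outcome for $n$ units in $T$ periods, with some unit–period pairs exposed to a policy. A state might introduce a food subsidy in different districts at different dates, and then ask which kinds of district responded. The PaCE method of Levi, Paulson, Perakis and Zhang [12] answers such questions in two steps. It groups the treated observations into $k$ clusters, and then estimates the $k$ average effects by de-biasing a nuclear norm penalized regression.

Their main technical result [12, Theorem 3.5] concerns the second step. Let $\sigma$ be the noise scale. In the notation of Section 2, their estimator $\tau^d$ satisfies

$$
\|\tilde Z_i\|_F\,|\tau^d_i-\tilde\tau^\star_i|\;\lesssim\;\frac{\sigma^2 n}{\sigma_{\min}}\,\kappa r^2\log^{13.5}n+\|b\|_\infty\log^{1.5}n. \tag{1}
$$

The vector $b$ is linear in the noise, and we call the other term the *remainder*. The theorem assumes $k=O(\log n)$ and $\sigma_{\min}\gtrsim\sigma\sqrt n\,\kappa^2r^2\log^{12.5}n$. It also imposes three identification conditions [12, Assumption 3.3]: (a) a tangent-space condition, (b) a condition that provides a dual certificate for the nuclear norm, and (c) non-collinearity.

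We replace the second step by a different convex program and obtain the following results.

**A sharper bound under fewer assumptions (Theorem 3.2).** Our bound holds for every $k$ and for factors of any strength, without condition (b). It involves no condition number and no logarithms. Under the hypotheses of (1), it reduces the remainder by a factor $\kappa r^{1.5}\log^{12}n$ (Corollary 3.3).

**Optimality of the remainder (Theorem 3.4).** For strong factors, the dependence on the rank, the singular values, the noise level and the identification margin is optimal up to an absolute constant. For arbitrary factors, it is optimal up to a power of the margin.

**Asymptotic normality (Theorem 3.6).** Levi et al. ask whether their estimates are asymptotically normal. For fixed clusters with constant effects and homoskedastic noise, we show that ours are. In the standard scaling, any $k=o(n)$ is allowed.

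**Need for a new estimator (Proposition 4.1).** Without condition (b), the de-biased estimator can have constant error on noiseless data, for every value of its tuning parameter.

### 1.1 Related literature

Synthetic control [1] and its factor-model relatives [5, 18] exploit block or staggered treatment patterns. Matrix completion methods discard the treated entries [3], and recent work obtains row-wise guarantees under independent random assignment [13]. Our main bound makes no assumption on the assignment mechanism.

The closest works are [12] and Farias, Li and Peng [10], who introduced the de-biased estimator and conditions (a) and (b). For $k=1$, their remainder is of order $\sigma^2n\kappa^2r^{1.5}\log^{5.5}(n)/\sigma_{\min}$, and they prove asymptotic normality under further assumptions. Their lower bound concerns bounded $r$ and $\kappa$, with $\sigma_{\min}\asymp n$. Both papers describe (a) and (b) as nearly necessary, based on an example in which the two fail together. Our results show that (b) can be dropped when (a) holds.

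In regression with interactive fixed effects, the least squares estimator of Bai [4] is nonconvex. Moon and Weidner [15] study convex alternatives for a fixed number of regressors and factors. Their identification condition is a nuclear norm analogue of (a), and it fails in the example of Section 4. Armstrong, Weidner and Zeleneev [2] allow weak factors when the regressors have high rank. For such designs their bias bound can be smaller than our worst-case remainder. We also cover treatment matrices of low rank.

Our construction draws on two existing ideas. One is to model rank by a projection matrix and then lift to a semidefinite program [6, 9]. The other is to turn an identifiability proof into a convex relaxation [11]. In particular, Chen, Koehler, Moitra and Yau [8] relax a spectrally constrained least squares problem to reach the optimal breakdown point in robust regression. Our perturbation lemmas are variants of the bounds of Wedin [17] and the expansions of Moon and Weidner [14], and we prove the versions that we use. The new ingredients are program (5) and its comparison inequality, Lemma 2.1.

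### 1.2 General notation

We write $\|X\|$, $\|X\|_F$ and $\|X\|_\star$ for the spectral, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. Vectors carry the Euclidean norm. The matrix $[X]_\ell$ consists of the first $\ell$ terms of a fixed SVD of $X$. A bar removes row means: $\bar X=X(I-\mathbf 1\mathbf 1^\top/T)$. All projectors are orthogonal, $x_+=\max(x,0)$, and $\lesssim$ hides a constant factor.

## 2 Model and algorithm

We use the model of [12] after the clusters have been formed. Nonzero binary matrices $\tilde Z_1,\dots,\tilde Z_k$ mark the treated observations of each cluster, and $\tilde\tau_i^\star$ is the average effect in cluster $i$. With $Z_i=\tilde Z_i/\|\tilde Z_i\|_F$ and $\tau_i^\star=\|\tilde Z_i\|_F\,\tilde\tau^\star_i$, the outcomes are

$$
O=M^\star+\sum_{i=1}^k\tau_i^\star Z_i+E\in\mathbb R^{n\times T}.
$$

The total error $E=E^0+\delta$ consists of noise $E^0$ and the deviations $\delta$ of individual effects from their cluster averages.

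As in [12], row means are unrestricted, so we work with centered matrices. For $t\in\mathbb R^k$, let

$$
\bar Z(t)=\sum_i t_i\bar Z_i,\qquad Y(t)=\bar O-\bar Z(t),\qquad \mu=\min_{\|t\|=1}\|\bar Z(t)\|_F^2 .
$$

Let $\mathbf S$ be the span of the $\bar Z_i$, and let $\Pi$ be the projection onto $\mathbf S$.

Write $\bar M^\star=U^\star\Sigma^\star V^{\star\top}$, with singular values $\sigma_1\ge\dots\ge\sigma_r=\sigma_{\min}>0$ and $\kappa=\sigma_1/\sigma_r$. Set

$$
P^\star=U^\star U^{\star\top},\quad Q^\star=V^\star V^{\star\top},\quad A=I-P^\star,\quad B=I-Q^\star,\quad X^\perp=A\bar XB .
$$

Since $V^{\star\top}\mathbf 1=0$, the map $X\mapsto X^\perp$ is an orthogonal projection. It is the operator $P_{\mathbf T^{\star\perp}}$ of [12]. Note that $X-X^\perp$ has rank at most $2r+1$.

### 2.1 Identifying the treatment effects

A pair of projectors $(P,Q)$ has *margin* $g$ if

$$
\|PS\|_F^2+\|SQ\|_F^2\le(1-g)\|S\|_F^2\qquad\text{for all }S\in\mathbf S. \tag{2}
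$$

Condition (a) asks that $(P^\star,Q^\star)$ have positive margin. Without noise, this already singles out $\bar M^\star$. Suppose that the projectors $(P,Q)$ onto the column and row spaces of some $Y(t)$ have margin $0$. Then $S=Y(t)-\bar M^\star\in\mathbf S$ satisfies $(I-P)SB=0$ and $AS(I-Q)=0$. Hence

$$
\|S\|_F^2\le\|PS\|_F^2+\|SQ^\star\|_F^2,\qquad \|S\|_F^2\le\|P^\star S\|_F^2+\|SQ\|_F^2 .
$$

Adding these and applying (2) to both pairs gives $S=0$.

This suggests imposing the margin as a constraint in rank-penalized least squares:

$$
\min_{t,\;(P,Q)\text{ of margin }0}\ \|(I-P)Y(t)\|_F^2+\|Y(t)(I-Q)\|_F^2+\lambda^2(\operatorname{tr}P+\operatorname{tr}Q). \tag{3}
$$

### 2.2 Estimating the treatment effects

Problem (3) is not convex, so we relax it. Let $\Theta\succeq0$ be indexed by $\{0,\dots,k\}$, with $\Theta_{00}=1$. Then $\Theta$ is the second moment matrix of $(1,\theta)$ for some random vector $\theta\in\mathbb R^k$. Put $\mathbf Y=Y(\theta)$ and

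$$
G=\mathbb E\,[\,I_n\ \ \mathbf Y\,]^\top[\,I_n\ \ \mathbf Y\,],\qquad G'=\mathbb E\,[\,I_T\ \ \mathbf Y^\top]^\top[\,I_T\ \ \mathbf Y^\top]. \tag{4}
$$

The randomness is only notation, since $G$ and $G'$ are explicit linear functions of $\Theta$.

For a symmetric matrix $L$ of order $n+T$, and $X$ of size $n\times T$ or $T\times n$, define

$$
L[X]=\operatorname{tr}\left(\begin{pmatrix}-X\\ I\end{pmatrix}^{\!\top}L\begin{pmatrix}-X\\ I\end{pmatrix}\right).
$$

For example, $G[X]=\mathbb E\|\mathbf Y-X\|_F^2$. The variables $L$ and $R$ below stand for the matrices (4) with $I-P$ and $I-Q$ inserted in the middle. Their leading blocks, of orders $n$ and $T$, are $L_{11}$ and $R_{11}$.

> **Algorithm 1: Estimating the cluster effects**
>
> **Input:** $O$, $\tilde Z_1,\dots,\tilde Z_k$, and $\lambda>0$.
>
> **Step 1.** Solve
> $$
> \begin{aligned}
> \min_{\Theta,L,R}\quad&L[0]+R[0]+\lambda^2\operatorname{tr}(I_n-L_{11})+\lambda^2\operatorname{tr}(I_T-R_{11})\\
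> \text{s.t.}\quad&\Theta\succeq0,\quad\Theta_{00}=1,\quad0\preceq L\preceq G,\quad0\preceq R\preceq G',\\
> &L[Y(t)]+R[Y(t)^\top]\ge G[Y(t)]\quad\text{for all }t\in\mathbb R^k.
> \end{aligned}\tag{5}
> $$
>
> **Step 2.** Set $\hat\tau_i=\Theta_{0i}$, and estimate $\tilde\tau_i^\star$ by $\hat\tau_i/\|\tilde Z_i\|_F$.

The last constraint says that a quadratic polynomial in $t$ is nonnegative. Its coefficients are linear in the variables, so it is one linear matrix inequality of order $k+1$. Thus (5) is a semidefinite program with four blocks of order $n+T$ and two of order $k+1$. The rank is not an input.

All our upper bounds follow from the next lemma.

**Lemma 2.1 (Comparison inequality).** *Let $\mu>0$. Fix $t\in\mathbb R^k$ and $0\le\ell\le\min(n,T)$, and let $s_1\ge s_2\ge\cdots$ be the singular values of $Y(t)$. Suppose that the projectors onto its leading $\ell$ left and right singular vectors have margin $g>0$. Put $\omega=1+4/g$ and*

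$$
W=\sum_{j\le\ell}(\lambda^2-s_j^2/\omega)_++\sum_{j>\ell}(\omega s_j^2-\lambda^2)_+ .
$$

*Then (5) has a minimizer, and every minimizer satisfies*

$$
\|\bar Z(\hat\tau-t)\|_F\le\frac8g\,\big\|\Pi\big(Y(t)-[Y(t)]_\ell\big)\big\|_F+2\sqrt{W/g}.
$$

The first term vanishes when $t$ solves the normal equations of rank-$\ell$ least squares. The second vanishes when $\lambda$ lies well inside the gap between $s_{\ell+1}$ and $s_\ell$. When both vanish, $\hat\tau=t$ exactly. This is why no de-biasing step is needed.

## 3 Theoretical guarantees

Sections 3.1 and 3.2 are deterministic. In particular, the upper bounds apply when the treatments and clusters depend on the outcomes.

### 3.1 Estimation error

**Assumption 3.1 (Identification).** We have $\mu>0$, and $(P^\star,Q^\star)$ has margin $\gamma\in(0,1]$.

This follows from conditions (a) and (c) of [12], with $\gamma,\mu\gtrsim1/\log n$. As printed, their (a) is imposed on a larger space that contains every matrix $u\mathbf 1^\top$, and it fails when $u$ is a column of $U^\star$. We therefore read it on the subspace $\mathbf S$, which is where the proof of their Lemma D.1 uses it.

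The assumption permits very large $k$. Suppose that at most a fraction $\alpha<1$ of each row and column is treated. Suppose also that the rows of $U^\star$ and $V^\star$ have squared norms at most $\nu r/n$ and $\nu r/T$. For $X$ supported on the treated entries, Cauchy–Schwarz gives

$$
\|P^\star\bar X\|_F^2,\ \|\bar XQ^\star\|_F^2\le\alpha\nu r\|X\|_F^2,\qquad\|\bar X\|_F^2\ge(1-\alpha)\|X\|_F^2 .
$$

Every partition of the treated entries then has $\mu\ge1-\alpha$ and margin $1-2\alpha\nu r/(1-\alpha)$.

Assumption 3.1 implies

$$
\gamma\|S\|_F^2\le\|S^\perp\|_F^2\le\|S\|_F^2\qquad(S\in\mathbf S). \tag{6}
$$

Hence the matrix $D^\star$ with entries $\langle Z_i^\perp,Z_j^\perp\rangle$ is invertible. Define

$$
b_i=\langle Z_i^\perp,E\rangle,\qquad\xi=D^{\star-1}b,\qquad F=\bar E-\bar Z(\xi).
$$

An oracle who knew $U^\star$ and $V^\star$ could regress $O^\perp$ on the $Z_i^\perp$. Its error would be $\xi$, and $F$ is the noise left after its fit. Finally, let

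$$
\psi(\epsilon)=\Big(\sum_{j=1}^r\min\{\epsilon,\epsilon^2/\sigma_j\}^2\Big)^{1/2},\qquad r_\lambda=\#\{j\le r:\sigma_j<4\lambda/\sqrt\gamma\}.
$$

**Theorem 3.2.** *Let Assumption 3.1 hold. Let $\epsilon>0$ and $\lambda=K\gamma^{-3/2}\epsilon$ with $K\ge12$, and put*

$$
\rho=\frac{91}{\gamma}\psi(\epsilon)+9\lambda\sqrt{r_\lambda/\gamma}.
$$

*Then (5) has a minimizer, and every minimizer has the following properties.*

*(i) If $\|F\|\le\epsilon$, then*

$$
\sqrt\mu\,\|\hat\tau-\tau^\star-\xi\|\le\|\bar Z(\hat\tau-\tau^\star-\xi)\|_F\le\rho .
$$

*(ii) If $\|E\|\le\epsilon$, then*

$$
\|\hat\tau-\tau^\star\|\le\frac{\rho}{\sqrt\mu}+\frac{16\|b\|}{\gamma\mu}.
$$

*For every spectrum, $\rho\le37K^2\gamma^{-4}\psi(\epsilon)$. If $\sigma_{\min}\ge4\lambda/\sqrt\gamma$, then*

$$
\rho=\frac{91\,\epsilon^2}{\gamma}\Big(\sum_{j=1}^r\sigma_j^{-2}\Big)^{1/2}\le\frac{91\sqrt r\,\epsilon^2}{\gamma\,\sigma_{\min}}. \tag{7}
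$$

The theorem controls the Euclidean norm over all $k$ clusters, yet $k$ does not appear in $\rho$. In the regime (7), neither does $\lambda$. With all bars deleted, the same proof gives the theorem for the uncentered model of [10].

The next corollary compares the result with (1). Its hypotheses follow from those of [12, Theorem 3.5], and it uses the same $\lambda$.

**Corollary 3.3.** *Let Assumption 3.1 hold. Suppose that*

- *$k$, $\gamma^{-1}$ and $\|D^{\star-1}\|$ are $O(\log n)$;*
- *$\|E\|$ and $\max_i|\langle Z_i,E\rangle|$ are $O(\sigma\sqrt n)$;*
- *$\sigma_{\min}\gtrsim\sigma r\sqrt n\log^6n$.*

*If $\lambda\asymp\sigma\sqrt{nr}\log^{4.5}n$, then for all large $n$ and every $i$,*

$$
\left|\frac{\hat\tau_i}{\|\tilde Z_i\|_F}-\tilde\tau_i^\star\right|\lesssim\frac{\log^{1.5}n}{\|\tilde Z_i\|_F}\left(\frac{\sigma^2n\sqrt r}{\sigma_{\min}}+\|b\|_\infty\right).
$$

### 3.2 Lower bound

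To isolate the remainder, we consider models with $b=0$. The oracle makes no error in such models.

**Theorem 3.4.** *Let $m,r\ge1$ be integers and let $\gamma=1/(m+1)$. Let $n\ge(m+2)r$, and let $T>3r$ be a power of two. Fix $\epsilon>0$ and $\sigma_1\ge\dots\ge\sigma_r>0$. There are $k=r$ disjoint binary treatment matrices with $\mu=1/2$, and two models with the same outcomes $O$, such that in both models*

- *$\bar M^\star$ has singular values $\sigma_1,\dots,\sigma_r$, and Assumption 3.1 holds with margin $\gamma$;*
- *$\|E\|\le\epsilon$, $\max_i|\langle Z_i,E\rangle|\le\epsilon$, and $b=0$;*
- *$\langle Z_i,U^\star V^{\star\top}\rangle=0$ for every $i$.*

*Every estimator $\check\tau$ satisfies, in at least one of the two models,*

$$
\|\check\tau-\tau^\star\|\ge\frac1{60}\Big(\sum_{j=1}^r\min\Big\{\epsilon,\frac{\epsilon^2}{\gamma\sigma_j}\Big\}^2\Big)^{1/2}.
$$

*If $\sigma_1=\sigma_r\ge\sqrt r\,\epsilon/\gamma$, the same holds with $k=1$.*

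The lower bound matches (7) up to an absolute constant. It is at least $\psi(\epsilon)/60$ for every spectrum. The third property makes the left side of condition (b) of [12] zero, so restoring that condition cannot improve the rate.

### 3.3 Random noise

In this subsection, $M^\star$ and the $Z_i$ are nonrandom and Assumption 3.1 holds. Let $N=n+T$. The quantities $b$, $\xi$ and $F$ are linear in $E$, and we write $b(\cdot)$, $\xi(\cdot)$ and $F(\cdot)$ for the corresponding maps.

**Lemma 3.5.** *(i) Let $E^0$ have independent centered entries with sub-Gaussian norm at most $\sigma$. For every $k$ and $x\ge0$, with probability at least $1-2e^{-x}$,*

$$
\|F(E^0)\|\lesssim\sigma\sqrt{(N+x)/\gamma}.
$$

*(ii) If the $\tilde Z_i$ have disjoint supports, then $\|F(\delta)\|\le\big(1+\frac{\sqrt{2r+1}}{\gamma\sqrt\mu}\big)\|\delta\|$.*

Consider the standard scaling, in which $n\asymp T$, $\sigma_{\min}\asymp\sigma n$, $\|\delta\|\lesssim\sigma\sqrt n$, and $r,\gamma,\mu$ are of constant order. For disjoint clusters, Lemma 3.5 and (7) give $\|\hat\tau-\tau^\star-\xi\|\lesssim\sigma$ with high probability. This holds even when $k$ is of order $nT$.

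**Theorem 3.6.** *Consider a sequence of models with $N\to\infty$, fixed $\gamma$, and $\delta=0$. Let $E$ have independent centered entries with variance $\sigma^2$ and sub-Gaussian norm $O(\sigma)$. Suppose that*

$$
\frac{\sigma\sqrt N}{\lambda}\to0,\qquad\frac{\lambda}{\sigma_{\min}}\to0,\qquad\frac{\sigma(k+r^{1/4}N^{3/4})}{\sigma_{\min}}\to0 .
$$

*Let $c\in\mathbb R^k\setminus\{0\}$ be nonrandom, and suppose that $H=\bar Z(D^{\star-1}c)^\perp$ satisfies $\max_{z,t}|H_{zt}|/\|H\|_F\to0$. Then*

$$
\frac{c^\top(\hat\tau-\tau^\star)}{\sigma\sqrt{c^\top D^{\star-1}c}}\xrightarrow{d}\mathcal N(0,1).
$$

## 4 Comparison on an explicit panel

The next example shows that no sharper analysis of the de-biased estimator could yield Theorem 3.2.

Let $T$ be a multiple of $8$. Choose $h_1,\dots,h_5\in\{\pm1\}^T$ orthogonal to each other and to $\mathbf 1$. For $m\ge56$, split $n=5m+2$ units into groups $I_1,\dots,I_5$ of sizes $m,m,3m,1,1$. There is one treatment, which group $a$ receives in the periods where $h_a=1$. Put $C_a=\frac12\mathbf 1_{I_a}h_a^\top$, so that the centered treatment matrix is $\sum_aC_a$. Take

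$$
M^\star=C_1+C_2,\qquad\tilde\tau^\star=0,\qquad E=0 .
$$

Here $r=2$, $\kappa=1$ and $\sigma_{\min}=\sqrt{mT}/2$. Assumption 3.1 holds with $\gamma=1/5$, because $4m/(5m+2)<4/5$. The effect is also identified by rank, since $Y(t)$ has rank at least $3$ for every $t\ne0$.

**Proposition 4.1.** *On this panel, Algorithm 1 returns the true effect $0$ whenever $0<\lambda\le\sigma_{\min}/9$. The de-biased estimator of [12] satisfies $\tau^d>1/3$ for every $\lambda>0$.*

A positive margin is still needed. If only $I_1$ and $I_2$ are treated, then $C_1$ with effect $0$ and $-C_2$ with effect $1$ give the same $\bar O$, and both have margin $0$. This is a centered analogue of the non-identification example in [10].

## 5 Discussion and Future Work

The tangent-space condition and non-collinearity suffice to estimate any number of cluster effects by convex optimization, with a remainder of optimal order. The optimality is in the worst case over designs and bounded errors. Particular designs or noise distributions can allow a smaller remainder.

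Several questions remain. For weak factors, our upper and lower bounds differ by a power of $\gamma$. The choice of $\lambda$ requires an upper bound on $\gamma^{-3/2}\epsilon$, and confidence intervals based on Theorem 3.6 require a variance estimate. Program (5) has polynomial size but is more expensive than singular value thresholding, and we have not tested it numerically. Finally, we have left the tree-building step of PaCE unchanged.

## A Proof of Lemma 2.1

Write $Y(t)=\sum_js_ju_jv_j^\top$, and let $P,Q$ be the projectors in the statement. Put $Y_1=[Y(t)]_\ell$ and $Y_2=Y(t)-Y_1$.

**A feasible point.** Take $\theta=t$ deterministic, with

$$
L=[\,I\ \ Y(t)\,]^\top(I-P)[\,I\ \ Y(t)\,],\qquad R=[\,I\ \ Y(t)^\top]^\top(I-Q)[\,I\ \ Y(t)^\top].
$$

Then $0\preceq L\preceq G$ and $0\preceq R\preceq G'$. For any $t'$, the matrix $S=Y(t)-Y(t')$ lies in $\mathbf S$, so

$$
L[Y(t')]+R[Y(t')^\top]=2\|S\|_F^2-\|PS\|_F^2-\|SQ\|_F^2\ge\|S\|_F^2=G[Y(t')].
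$$

The point is therefore feasible. Its objective value is $\Phi_0=2\|Y_2\|_F^2+2\lambda^2\ell$.

**A lower bound on the objective.** Now let $(\Theta,L,R)$ be any feasible point, with objective value $\Phi$. Set

$$
\Delta=\mathbf Y-Y(t)=\bar Z(t-\theta),\qquad v=\mathbb E\|\Delta\|_F^2,\qquad J=G-L\succeq0 .
$$

For $C\succeq0$ and matrices $w,w'$ of size $(n+T)\times T$, let $\langle w,w'\rangle_C=\operatorname{tr}(w^\top Cw')$, with seminorm $\|\cdot\|_C$. Define

$$
d=\begin{pmatrix}-Y(t)\\ I\end{pmatrix},\qquad d_1=dQ,\qquad d_2=d(I-Q),\qquad y_i=\begin{pmatrix}Y_i\\0\end{pmatrix}.
$$

Every $w$ satisfies $\|w\|_C^2=\|wQ\|_C^2+\|w(I-Q)\|_C^2$. Since $y_1Q=y_1$ and $y_2Q=0$,

$$
L[0]=\|d_1+y_1\|_L^2+\|d_2+y_2\|_L^2,\qquad L[Y(t)]=\|d_1\|_L^2+\|d_2\|_L^2 .
$$

The definition of $G$ gives

$$
\|d_1\|_G^2=\mathbb E\|\Delta Q\|_F^2,\quad\|d_1\|_G^2+\|d_2\|_G^2=v,\quad\langle d_2,y_2\rangle_G=\langle\mathbb E\Delta,Y_2\rangle,\quad\|y_2\|_G=\|Y_2\|_F .
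$$

Let $\eta=g/4$, so that $\omega=1+1/\eta$. Young's inequality gives $\|y_1\|_L^2\le\omega\|d_1+y_1\|_L^2+(1+\eta)\|d_1\|_L^2$. Dividing by $\omega$,

$$
\|d_1+y_1\|_L^2\ge\omega^{-1}\|y_1\|_L^2-\eta\|d_1\|_L^2. \tag{8}
$$

For the other term, expand the square and substitute $L=G-J$ in the terms that contain $y_2$. Since $2\langle d_2,y_2\rangle_J\le\eta\|d_2\|_J^2+\eta^{-1}\|y_2\|_J^2$,

$$
\|d_2+y_2\|_L^2\ge\|d_2\|_L^2+2\langle\mathbb E\Delta,Y_2\rangle+\|Y_2\|_F^2-\eta\|d_2\|_J^2-\omega\|y_2\|_J^2. \tag{9}
$$

Because $L\preceq G$ and $J\preceq G$,

$$
\|d_1\|_L^2+\|d_2\|_J^2\le v,\qquad\|d_2\|_L^2\ge L[Y(t)]-\mathbb E\|\Delta Q\|_F^2. \tag{10}
$$

The leading block $J_{11}=I-L_{11}$ lies between $0$ and $I$. Thus $p_j=u_j^\top J_{11}u_j\in[0,1]$ and $\operatorname{tr}J_{11}\ge\sum_jp_j$. Also $\|y_1\|_L^2=\sum_{j\le\ell}s_j^2(1-p_j)$ and $\|y_2\|_J^2=\sum_{j>\ell}s_j^2p_j$. Therefore

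$$
\begin{aligned}
&\omega^{-1}\|y_1\|_L^2-\omega\|y_2\|_J^2+\lambda^2\operatorname{tr}J_{11}\\
&\qquad\ge\lambda^2\ell+\sum_{j\le\ell}(1-p_j)(s_j^2/\omega-\lambda^2)+\sum_{j>\ell}p_j(\lambda^2-\omega s_j^2)\ \ge\ \lambda^2\ell-W.
\end{aligned}\tag{11}
$$

Combining (8)–(11) yields

$$
L[0]+\lambda^2\operatorname{tr}(I-L_{11})\ge\tfrac12\Phi_0+L[Y(t)]-\mathbb E\|\Delta Q\|_F^2-\eta v+2\langle\mathbb E\Delta,Y_2\rangle-W .
$$

The same argument applied to the transposes yields

$$
R[0]+\lambda^2\operatorname{tr}(I-R_{11})\ge\tfrac12\Phi_0+R[Y(t)^\top]-\mathbb E\|P\Delta\|_F^2-\eta v+2\langle\mathbb E\Delta,Y_2\rangle-W .
$$

**Combining the two bounds.** The last constraint of (5) gives $L[Y(t)]+R[Y(t)^\top]\ge v$. Since $\Delta\in\mathbf S$, the margin gives $\mathbb E\|P\Delta\|_F^2+\mathbb E\|\Delta Q\|_F^2\le(1-g)v$. For the same reason, $|\langle\mathbb E\Delta,Y_2\rangle|\le\sqrt v\,\|\Pi Y_2\|_F$. Adding the two bounds,

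$$
\Phi-\Phi_0\ge\tfrac g2v-4\sqrt v\,\|\Pi Y_2\|_F-2W .
$$

So every feasible point with $\Phi\le\Phi_0$ satisfies

$$
\sqrt v\le\frac8g\|\Pi Y_2\|_F+2\sqrt{W/g}.
$$

As $\mu>0$, this bounds $\Theta$, and hence $L$ and $R$. The sublevel set $\{\Phi\le\Phi_0\}$ is nonempty and compact, so a minimizer exists. At any minimizer, $\|\bar Z(\hat\tau-t)\|_F=\|\mathbb E\Delta\|_F\le\sqrt v$. ∎

## B Proofs for the estimation error

We first transfer the margin from $\bar M^\star$ to the leading singular spaces of a nearby matrix.

**Lemma B.1.** *Every projector $P$ on $\mathbb R^n$ satisfies $P\preceq P^\star+\|AP\|\,I$.*

*Proof.* Let $(P-P^\star)x=\nu x$ with $\nu>0$ and $x\ne0$. Then $Px\ne0$. Multiplying by $A$ and by $P$ gives $APx=\nu Ax$ and $PAx=\nu Px$. Hence $(PAP)Px=\nu^2Px$, so $\nu\le\|AP\|$. ∎

**Lemma B.2.** *Let Assumption 3.1 hold. If $\|Y(t)-\bar M^\star\|\le\epsilon$ and $\lambda\ge12\gamma^{-3/2}\epsilon>0$, then (5) has a minimizer, and every minimizer satisfies*

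$$
\|\bar Z(\hat\tau-t)\|_F\le\frac{16}\gamma\big\|\Pi\big(Y(t)-[Y(t)]_r\big)\big\|_F+9\lambda\sqrt{r_\lambda/\gamma}.
$$

*Proof.* Let $\ell$ be the number of singular values $s_j$ of $Y(t)$ that exceed $4\epsilon/\gamma$. Weyl's inequality gives $s_j\le\epsilon$ for $j>r$, so $\ell\le r$. Write $[Y(t)]_\ell=U\Sigma V^\top$. Then

$$
AU=A\,(Y(t)-\bar M^\star)\,V\Sigma^{-1},
$$

so $\|AU\|\le\gamma/4$. Likewise $\|BV\|\le\gamma/4$. By Lemma B.1 and its analogue for $Q^\star$, the pair $(UU^\top,VV^\top)$ has margin $g=\gamma/2$. This is also true when $\ell=0$. We apply Lemma 2.1, with $\omega=1+8/\gamma\le9/\gamma$.

For $j>\ell$, we have $\omega s_j^2\le144\epsilon^2/\gamma^3\le\lambda^2$. For $j\le r-r_\lambda$, we have $s_j\ge\sigma_j-\epsilon\ge3\lambda/\sqrt\gamma$, which implies both $j\le\ell$ and $s_j^2/\omega\ge\lambda^2$. Hence $W\le\lambda^2r_\lambda$ and $r-\ell\le r_\lambda$. The latter gives

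$$
\|[Y(t)]_r-[Y(t)]_\ell\|_F\le4\epsilon\sqrt{r_\lambda}/\gamma .
$$

The claim now follows from

$$
\frac{64\epsilon\sqrt{r_\lambda}}{\gamma^2}+2\lambda\sqrt{2r_\lambda/\gamma}\le\Big(\frac{16}3+2\sqrt2\Big)\lambda\sqrt{r_\lambda/\gamma}\le9\lambda\sqrt{r_\lambda/\gamma}.\qquad∎
$$

**Lemma B.3.** *If $Y=\bar M^\star+X$ with $\|X\|\le\epsilon$, then $\|Y-[Y]_r-AXB\|_F\le4\sqrt2\,\psi(\epsilon)$.*

*Proof.* Let $\hat A,\hat B$ project onto the orthogonal complements of the leading $r$ left and right singular vectors of $Y$. The residual $\mathcal R=Y-[Y]_r$ satisfies $\mathcal R=\hat AY=Y\hat B=\hat AY\hat B$ and $\|\mathcal R\|\le\epsilon$. Since $YB=XB$,

$$
\mathcal R-AXB=\mathcal R(\hat B-B)+(\hat A-A)XB. \tag{12}
$$

Next, $\hat A\bar M^\star=\mathcal R-\hat AX$ has norm at most $2\epsilon$. So the columns of $U^\star$ satisfy $\|\hat Au_j^\star\|\le\min\{1,2\epsilon/\sigma_j\}$. The projectors $\hat A$ and $A$ have equal rank, which gives

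$$
\|\hat A-A\|_F^2=2\|\hat AU^\star\|_F^2\le8\psi(\epsilon)^2/\epsilon^2 .
$$

The same bound holds for $\hat B-B$. Substituting both into (12) proves the lemma. ∎

**Proof of Theorem 3.2.** Suppose that $X=Y(t)-\bar M^\star$ has norm at most $\epsilon$. Since $64\sqrt2<91$, Lemmas B.2 and B.3 give

$$
\|\bar Z(\hat\tau-t)\|_F\le\frac{16}\gamma\|\Pi(AXB)\|_F+\rho .
$$

For (i), take $t=\tau^\star+\xi$. Then $X=F$, and $\langle\bar Z_i,AFB\rangle=b_i-(D^\star\xi)_i=0$ for every $i$. Thus $\Pi(AFB)=0$.

For (ii), take $t=\tau^\star$. Then $X=\bar E$, which has norm at most $\|E\|$, and

$$
\|\Pi(E^\perp)\|_F=\max_{x\ne0}\frac{x^\top b}{\|\bar Z(x)\|_F}\le\frac{\|b\|}{\sqrt\mu}.
$$

A minimizer exists for any data, by Lemma 2.1 with $\ell=0$ and $g=1$.

It remains to bound $\rho$. Each index counted by $r_\lambda$ has $\sigma_j<4K\epsilon/\gamma^2$, so $\psi(\epsilon)\ge\sqrt{r_\lambda}\,\epsilon\gamma^2/(4K)$. Hence

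$$
9\lambda\sqrt{r_\lambda/\gamma}\le36K^2\gamma^{-4}\psi(\epsilon),
$$

and the general bound follows because $91\le K^2$. If $\sigma_{\min}\ge4\lambda/\sqrt\gamma$, then $r_\lambda=0$ and $\sigma_{\min}\ge\epsilon$, which gives (7). ∎

**Proof of Corollary 3.3.** Let $\beta=\|b\|_\infty$. The matrix $Z_i-Z_i^\perp$ has rank at most $2r+1$ and Frobenius norm at most $1$. Therefore

$$
\beta\le\max_i|\langle Z_i,E\rangle|+\sqrt{2r+1}\,\|E\|\lesssim\sigma\sqrt{nr}.
$$

We have $\|\xi\|\le\|D^{\star-1}\|\sqrt k\,\beta\lesssim\beta\log^{1.5}n$. By (6), $\mu^{-1}\le\|D^{\star-1}\|\lesssim\log n$ and

$$
\|\bar Z(\xi)\|_F^2\le\gamma^{-1}b^\top D^{\star-1}b\lesssim\beta^2\log^3n .
$$

So $\|F\|\le\epsilon$ for some $\epsilon\asymp\sigma\sqrt n+\beta\log^{1.5}n$. Moreover,

$$
\gamma^{-3/2}\epsilon\lesssim\sigma\sqrt{nr}\log^3n=o(\lambda),\qquad\lambda/\sqrt\gamma\lesssim\sigma\sqrt{nr}\log^5n=o(\sigma_{\min}).
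$$

For large $n$, Theorem 3.2(i) and (7) then give

$$
\|\hat\tau-\tau^\star\|\lesssim\log^{1.5}n\left(\beta+\frac{\sqrt r\,(\sigma^2n+\beta^2\log^3n)}{\sigma_{\min}}\right).
$$

Since $\sqrt r\,\beta\log^3n\lesssim\sigma_{\min}$, the term containing $\beta^2$ is $O(\beta)$. Dividing by $\|\tilde Z_i\|_F$ completes the proof. ∎

## C Proof of Theorem 3.4

**The design.** Choose $r$ disjoint sets of $m+2$ units. In set $j$, let $a_j$ be the normalized indicator of the first $m$ units, and let $a_j',a_j''$ be the indicators of the other two. Let $f_j,g_j,h_j$, for $j\le r$, be distinct nonconstant columns of the Sylvester Hadamard matrix of order $T$, divided by $\sqrt T$. These vectors are orthonormal and orthogonal to $\mathbf 1$.

Cluster $j$ treats the first $m$ units of set $j$ when $h_j>0$, and the next unit when $g_j>0$. Then

$$
\bar Z_j=S_j/\sqrt2,\qquad S_j=\sqrt{1-\gamma}\,a_jh_j^\top+\sqrt\gamma\,a_j'g_j^\top .
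$$

The $S_j$ are orthonormal, so $\mu=1/2$.

**The two models.** Let $e=\epsilon/4$. Define $\phi_j\in(0,\pi/6]$ by $\sin\phi_j=\min\{\gamma,e/\sigma_j\}$, and put

$$
u_j=\cos\phi_j\,a_j-\sin\phi_j\,a_j'',\qquad x_j=\frac{e\sqrt{1-\gamma}\,\sin\phi_j\cos\phi_j}{\gamma+(1-\gamma)\sin^2\phi_j}.
$$

The models are

$$
\begin{aligned}
\bar M_0&=\sum_j\sigma_ja_jf_j^\top,&\tau_0&=0,&E_0&=e\sum_ja_j''h_j^\top,\\
\bar M_1&=\sum_j\sigma_ju_jf_j^\top,&\tau_1&=\sqrt2\,x,&E_1&=E_0+\bar M_0-\bar M_1-\sum_jx_jS_j .
\end{aligned}
$$

They give the same $\bar O$. We choose the row means of $M_0$ and $M_1$ so that they give the same $O$. Both $\bar M_0$ and $\bar M_1$ have the required singular values.

**Checking the conditions.** In both models, every $S\in\mathbf S$ satisfies $SQ^\star=0$ and $\|P^\star S\|_F^2\le(1-\gamma)\|S\|_F^2$. This gives the margin. It also gives $\langle Z_j,U^\star V^{\star\top}\rangle=0$.

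We have $x_j\le e\sin\phi_j/\gamma\le e$ and $\sigma_j\|a_j-u_j\|\le2\sigma_j\sin\phi_j\le2e$. Terms with different $j$ have orthogonal row spaces and orthogonal column spaces. Hence $\|E_0\|=e$ and $\|E_1\|\le e+2e+e=\epsilon$. Also $\langle Z_j,E_0\rangle=0$ and $\langle Z_j,E_1\rangle=-x_j/\sqrt2$.

In the first model, $S_j^\perp=\sqrt\gamma\,a_j'g_j^\top$ is orthogonal to $E_0$. In the second,

$$
S_j^\perp=\sqrt{1-\gamma}\,\sin\phi_j\,(\sin\phi_j\,a_j+\cos\phi_j\,a_j'')h_j^\top+\sqrt\gamma\,a_j'g_j^\top,
$$

and therefore

$$
\langle S_j^\perp,E_1\rangle=e\sqrt{1-\gamma}\sin\phi_j\cos\phi_j-x_j\big(\gamma+(1-\gamma)\sin^2\phi_j\big)=0 .
$$

Thus $b=0$ in both models.

**Separation.** Since $\sin\phi_j\le\gamma\le1/2$, the denominator of $x_j$ is at most $5\gamma/4$, and $\sqrt{1-\gamma}\cos\phi_j\ge1/2$. So

$$
x_j\ge\frac{2e\sin\phi_j}{5\gamma}\ge\frac1{40}\min\Big\{\epsilon,\frac{\epsilon^2}{\gamma\sigma_j}\Big\}.
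$$

An estimator takes the same value in both models, so its error in one of them is at least $\|x\|/\sqrt2$. The bound follows because $40\sqrt2<60$.

Finally, suppose that $\sigma_1=\sigma_r\ge\sqrt r\,\epsilon/\gamma$. Then all the $x_j$ are equal, and we merge the clusters into one, with $Z=r^{-1/2}\sum_jZ_j$. The two effects are $0$ and $\sqrt{2r}\,x_1$, so their distance is unchanged. We have

$$
|\langle Z,E_1\rangle|=\sqrt{r/2}\,x_1\le\frac{\sqrt r\,e^2}{\gamma\sigma_r}\le\epsilon,
$$

and the other properties are inherited. ∎

## D Proofs for random noise

**Proof of Lemma 3.5.** (i) The matrix $\bar Z(\xi(X))^\perp$ is the orthogonal projection of $X$ onto the span of the $Z_i^\perp$. By (6),

$$
\|\bar Z(\xi(X))\|_F\le\gamma^{-1/2}\|X\|_F,\qquad\|F(X)\|_F\le2\gamma^{-1/2}\|X\|_F. \tag{13}
$$

For unit vectors $u$ and $v$, the variable $u^\top F(E^0)v$ is therefore a linear form in $E^0$ whose coefficients have Euclidean norm at most $2\gamma^{-1/2}$. By Hoeffding's inequality [16, Theorem 2.6.3], its absolute value exceeds $y$ with probability at most $2\exp(-c_0\gamma y^2/\sigma^2)$, for an absolute constant $c_0>0$.

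Take $1/4$-nets of the two unit spheres, with at most $9^N$ pairs in total. The spectral norm is at most twice the maximum over these pairs [16, Section 4.4]. A union bound proves (i).

(ii) For disjoint clusters, the $Z_i$ are orthonormal and $\langle Z_i,\delta\rangle=0$. With $X=\sum_ix_iZ_i$,

$$
x^\top b(\delta)=\langle X^\perp-X,\delta\rangle\le\sqrt{2r+1}\,\|x\|\,\|\delta\| .
$$

Thus $\|b(\delta)\|\le\sqrt{2r+1}\,\|\delta\|$. By (6),

$$
\gamma\|\bar Z(\xi(\delta))\|_F^2\le\xi(\delta)^\top b(\delta)\le\mu^{-1/2}\|\bar Z(\xi(\delta))\|_F\,\|b(\delta)\| .
$$

The claim follows from $\|F(\delta)\|\le\|\delta\|+\|\bar Z(\xi(\delta))\|_F$. ∎

To prove normality, we apply Lemma B.2 at a more accurate point. Let $M^+=V^\star\Sigma^{\star-1}U^{\star\top}$, and define the bilinear map

$$
\mathcal Q(X,X')=AXM^+X'B+M^{+\top}X^\top AX'B+AXBX'^\top M^{+\top}.
$$

**Lemma D.1.** *If $Y=\bar M^\star+X$ with $\|X\|\le\epsilon\le\sigma_{\min}/4$, then*

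$$
\|Y-[Y]_r-AXB+\mathcal Q(X,X)\|_F\lesssim\sqrt r\,\epsilon^3/\sigma_{\min}^2 .
$$

*Proof.* We use the notation of Lemma B.3 and put $q=\epsilon/\sigma_{\min}$. In this proof, $O(\cdot)$ refers to the spectral norm.

We have $\hat AP^\star=(\mathcal R-\hat AX)M^+$. The projectors $\hat A$ and $A$ have equal rank, so $\|\hat A-A\|=\|\hat AP^\star\|\le2q$. Likewise $\|\hat B-B\|\le2q$. By (12), $\mathcal R=AXB+O(\epsilon q)$. Since $BM^+=0$, it follows that $\hat AP^\star=-AXM^++O(q^2)$. Hence

$$
P^\star\mathcal R=(\hat AP^\star)^\top\mathcal R=-M^{+\top}X^\top AXB+O(\epsilon q^2).
$$

The transposed argument gives

$$
A\mathcal RQ^\star=-AXBX^\top M^{+\top}+O(\epsilon q^2).
$$

For the remaining block, let $\hat M=[Y]_r=\bar M^\star+X-\mathcal R$. The matrix $U^{\star\top}\hat MV^\star$ is within $2\epsilon\le\sigma_{\min}/2$ of $\Sigma^\star$, so its inverse is $\Sigma^{\star-1}+O(q/\sigma_{\min})$. As $\hat M$ has rank at most $r$,

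$$
\hat M=\hat MV^\star(U^{\star\top}\hat MV^\star)^{-1}U^{\star\top}\hat M .
$$

Also $A\hat MV^\star=AXV^\star+O(\epsilon q)$ and $U^{\star\top}\hat MB=U^{\star\top}XB+O(\epsilon q)$. Therefore

$$
A\mathcal RB=AXB-A\hat MB=AXB-AXM^+XB+O(\epsilon q^2).
$$

Summing the three blocks gives $\mathcal R-AXB+\mathcal Q(X,X)=O(\epsilon q^2)$. This matrix equals $(Y-AYB)-\hat M+\mathcal Q(X,X)$, so its rank is at most $6r$. The Frobenius bound follows. ∎

**Proof of Theorem 3.6.** Constants may depend on $\gamma$ and on the sub-Gaussian bound. Normalize $c^\top D^{\star-1}c=1$, so that $\|H\|_F=1$.

*Expansion.* By Lemma 3.5, $\|F\|\le\epsilon$ with probability tending to one, for some $\epsilon\asymp\sigma\sqrt N$. We derive the expansion on this event. Define $\zeta$ by

$$
(D^\star\zeta)_i=-\langle\bar Z_i,\mathcal Q(F,F)\rangle .
$$

By (6), $\|\bar Z(\zeta)\|_F\le\gamma^{-1}\|\mathcal Q(F,F)\|_F\lesssim\sqrt r\,\epsilon^2/\sigma_{\min}$. This is $o(\epsilon)$, because $\sqrt{rN}\le r^{1/4}N^{3/4}$.

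Take $t=\tau^\star+\xi+\zeta$, and let $X=Y(t)-\bar M^\star=F-\bar Z(\zeta)$. For large $N$, $\|X\|\le2\epsilon$. The definition of $\zeta$ gives $\Pi(AXB)=\Pi\mathcal Q(F,F)$. By bilinearity,

$$
\|\mathcal Q(X,X)-\mathcal Q(F,F)\|_F\lesssim\epsilon\,\|\bar Z(\zeta)\|_F/\sigma_{\min}.
$$

For large $N$ we have $r_\lambda=0$, and Lemmas B.2 and D.1 apply with $2\epsilon$ in place of $\epsilon$. They give

$$
\|\bar Z(\hat\tau-t)\|_F\lesssim\sqrt r\,\epsilon^3/\sigma_{\min}^2=o(\sigma).
$$

Every $x$ satisfies $|c^\top x|\le(x^\top D^\star x)^{1/2}\le\|\bar Z(x)\|_F$. With $S=\bar Z(D^{\star-1}c)$, we conclude that

$$
c^\top(\hat\tau-\tau^\star)=\langle H,E\rangle-\langle S,\mathcal Q(F,F)\rangle+o_P(\sigma).
$$

By Lyapunov's theorem, $\langle H,E\rangle/\sigma$ converges to $\mathcal N(0,1)$. It remains to show that the quadratic term is $o_P(\sigma)$. We bound its unconditional variance and mean, using $\|S\|_F\le\gamma^{-1/2}$.

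*Variance.* The three terms of the bilinear form $\langle S,\mathcal Q(X,X')\rangle$ have coefficient arrays with Euclidean norms

$$
\|ASB\|_F\|M^+\|_F,\qquad\|M^+SB\|_F\|A\|_F,\qquad\|ASM^+\|_F\|B\|_F .
$$

Each is $O(\sqrt N/\sigma_{\min})$. By (13), composing both arguments with $F(\cdot)$ multiplies these norms by at most $4/\gamma$. A quadratic form in independent centered variables with fourth moments $O(\sigma^4)$ has variance $O(\sigma^4)$ times its squared coefficient norm. The standard deviation is therefore $O(\sigma^2\sqrt N/\sigma_{\min})=o(\sigma)$.

*Mean.* The matrices $A\bar EQ^\star$, $P^\star\bar EB$, $\bar Z(\xi)^\perp$ and $AFB$ are projections of $E$ onto four mutually orthogonal subspaces. They are uncorrelated, because $E$ has covariance $\sigma^2I$. The vector $\xi$ is a linear function of the third.

Since $M^+=Q^\star M^+P^\star$, the last two terms of $\mathcal Q(F,F)$ pair $AFB$ with one of

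$$
AFQ^\star=A\bar EQ^\star-A\bar Z(\xi)Q^\star,\qquad P^\star FB=P^\star\bar EB-P^\star\bar Z(\xi)B .
$$

Both terms therefore have mean zero. The first term pairs these two matrices with each other, so its mean is $\mathbb E\,A\bar Z(\xi)M^+\bar Z(\xi)B$. Using $\mathbb E\|\bar Z(\xi)^\perp\|_F^2=k\sigma^2$ and (6),

$$
|\mathbb E\langle S,\mathcal Q(F,F)\rangle|\le\frac{\|S\|_F\,\mathbb E\|\bar Z(\xi)\|_F^2}{\sigma_{\min}}\le\frac{k\sigma^2}{\gamma^{3/2}\sigma_{\min}}=o(\sigma).
$$

Chebyshev's inequality completes the proof. ∎

## E Proof of Proposition 4.1

If $\lambda\le\sigma_{\min}/9$, then $\sigma_{\min}\ge4\lambda/\sqrt\gamma$ for $\gamma=1/5$. Here $F=0$ and $\xi=0$. Letting $\epsilon\to0$ in Theorem 3.2(i) and (7) gives $\hat\tau=0$.

The estimator of [12] first minimizes

$$
\tfrac12\|O-M-z\mathbf 1^\top-x\tilde Z\|_F^2+\lambda\|M\|_\star
$$

over $(M,z,x)$. An optimal $\hat M$ has centered rows, since otherwise centering it would strictly reduce the nuclear norm, with the change absorbed by $z$. By [7, Theorem 2.1], $\hat M$ is therefore obtained by soft-thresholding at level $\lambda$ the singular values of

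$$
\sum_ay_aC_a,\qquad y=(1-x,\,1-x,\,-x,\,-x,\,-x).
$$

The $C_a$ have rank one, with orthogonal row spaces and orthogonal column spaces. Their singular values are $w_a=\sqrt{|I_a|T}/2$. Let $\chi$ denote truncation to $[-\lambda,\lambda]$. The residual is $\sum_a\chi(y_aw_a)C_a/w_a$, so the first-order condition in $x$ is $\sum_aw_a\chi(y_aw_a)=0$. It follows that

$$
2w_1|\chi(y_1w_1)|\le\lambda(w_3+w_4+w_5)<2\lambda w_1,
$$

because $\sqrt{3m}+2<2\sqrt m$ for $m\ge56$. Hence $|y_1w_1|=|y_2w_2|<\lambda$. The set $\mathcal I$ of components that are thresholded to zero therefore contains $1$ and $2$.

Let $\hat U,\hat V$ contain the singular vectors of $\hat M$, and put $\hat{\mathcal P}(X)=(I-\hat U\hat U^\top)\bar X(I-\hat V\hat V^\top)$. Then $\hat{\mathcal P}(\tilde Z)=\sum_{a\in\mathcal I}C_a$. With $\tau^\star=0$ and $E=0$, the error decomposition [12, Lemma 2.1] shows that the de-biased estimate is

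$$
\tau^d=\frac{\langle\hat{\mathcal P}(\tilde Z),M^\star\rangle}{\|\hat{\mathcal P}(\tilde Z)\|_F^2}=\frac{2m}{\sum_{a\in\mathcal I}|I_a|}\ge\frac{2m}{5m+2}>\frac13.\qquad∎
$$
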